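# Exact Samples and Exactly Normal Errors at the Cost of MLMC, Given Known Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Debiased multi-level Monte Carlo (MLMC) removes discretization bias, but it delivers only an expectation, with confidence intervals that are only asymptotically valid. This paper shows that the same levels can produce exact samples. Suppose that $z$ is an expectation in a Hilbert space, that geometric bounds on the weak and mean square errors of the levels are known, and that $(Q_u)$ is a family of distributions whose log-likelihood satisfies a one-sided quadratic bound. We construct an algorithm whose outputs are exactly iid with distribution $Q_z$. The simulation time for $n$ outputs is, in probability, of the order that ordinary MLMC needs to estimate $z$ to accuracy $n^{-1/2}$. For nondegenerate families this order is optimal among black-box algorithms. Furthermore, when the strong order is at most one, every such algorithm has infinite mean generation time in the worst case, and independent replication is strictly slower. At the Euler rate, given a fourth moment bound and nondegenerate level variances, we obtain a scalar estimator that is exactly $N(z,\varepsilon^2)$ and whose cost is asymptotic, in probability, to that of optimally allocated biased MLMC.

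**Keywords** Monte Carlo estimator efficiency · Exact simulation · Multi-level Monte Carlo · Subcanonical convergence rates · Infinite mean generation time

## 1 Introduction

The standard efficiency theory for Monte Carlo concerns algorithms that repeat one experiment. The $i$'th repetition returns an observation $X_i$ with mean $z$ after a time $\tau_i$, and the pairs $(X_i,\tau_i)$ are independent and identically distributed (iid). Let $N(c)$ be the number of observations completed with budget $c$, and let $\bar X_n$ be the mean of the first $n$. If $E(\tau_1)$ and $\mathrm{Var}(X_1)$ are finite, then

$$c^{1/2}(\bar X_{N(c)}-z)\Rightarrow \sqrt{E(\tau_1)\mathrm{Var}(X_1)}\,N(0,1) \tag{1}$$

as $c\to\infty$, where $\Rightarrow$ denotes weak convergence; see [7]. Zheng, Blanchet and Glynn [22] extended (1) to regularly varying generation times with $E(\tau_1)=\infty$. There $N(c)$ grows sublinearly, and the convergence rate is subcanonical. Their motivation was debiased MLMC [14, 18]. For the Euler scheme, they obtain asymptotically valid confidence intervals of width $\varepsilon$ with a budget of order $\varepsilon^{-2}(\log(1/\varepsilon))^2(\log\log(1/\varepsilon))^\delta$, $\delta>1$.

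In this paper, we ask how much exactness can be extracted from a hierarchy of approximations, and whether an infinite mean generation time must slow the computation down. We require that the $X_i$'s be iid with a prescribed distribution $Q_z$, which is much more than unbiasedness. If $Q_z=N(z,1)$, normal confidence intervals become exact at every sample size. Since $z$ may be infinite-dimensional, $Q_z$ may also be the law of a noisy observation of a stochastic differential equation (SDE). On the other hand, we allow the generation times to be dependent.

Our main finding is that $n$ exact samples then cost no more, in order of magnitude, than one biased MLMC estimate of accuracy $n^{-1/2}$. For example, suppose that the strong and weak orders are both $1/2$, as for the Euler scheme with Lipschitz data. Then $n$ exact samples take time of order $n(\log n)^2$, in probability. In contrast, independent replication of any exact black-box algorithm yields, in the worst case, only $O(c^{1/2})$ samples on average in time $c$. For a normal target at the Euler rate, under a fourth moment bound, even the leading constant of MLMC is retained.

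Earlier work gives either unbiasedness or asymptotic normality. Unbiased schemes with the efficiency of MLMC in the canonical regime appear in [20], and central limit theorems for MLMC appear in [1, 8]. The exact simulation methods of [2, 3, 4] work with the SDE itself, rather than with a black-box hierarchy. Closest in method is the Bernoulli factory literature [10, 12, 15], in which the input is a coin or a suitably bounded estimator. In particular, our Lemma 2 adapts the idea of Keane and O'Brien [10] of repeatedly approximating what remains of the target. The exact reproduction of one statistical experiment by sequential sampling from another is studied in [13]. Here, every input is biased, only a few moments are controlled, and the target is an $n$-fold product.

It is worth stating three restrictions at the outset. First, unlike [18, 22], we assume that the constants in the error bounds are known. Some such knowledge is necessary; see Remark 3, and compare [9]. Second, we charge only for simulating the levels, and our lower bounds concern algorithms that see nothing else. Third, the constants in our construction are large, and we make no claim that it is practical as it stands.

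Section 2 converts estimators with sub-Gaussian errors into exact generators (Theorem 1). Section 3 applies this to MLMC (Theorem 2), proves the matching lower bounds (Theorem 3), and identifies the optimal constant at the Euler rate (Theorem 4). Section 4 gives examples for SDE's.

## 2 The Key Exact Sampling Theorem

Let $\Theta$ be a closed convex subset of a separable Hilbert space $\mathbb H$. We are given a class of simulation models, each of which determines a value $z\in\Theta$. An algorithm knows the class, has a free supply of uniform random variables (rv's), and learns about the model only by simulating it.

Let $(Q_u:u\in\Theta)$ be known distributions with positive, jointly measurable densities $q_u$ relative to a $\sigma$-finite measure $\nu$. An *exact generator* emits $X_1,X_2,\ldots$, each after an almost surely finite time, so that the $X_i$'s are iid with distribution $Q_z$ for every model in the class. Let $T(n)$ be the simulation time consumed when $X_n$ is emitted, and put $N(c)=\max\{n\ge0:T(n)\le c\}$, with $T(0)=0$. We write $C$ for constants that do not depend on the model and may change from line to line.

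Our first assumption concerns the target family.

**A1.** There exist $A\ge1$ and jointly measurable functions $s_u(x)\in\mathbb H$ and $\gamma_u(x)\ge0$ such that, for all $u,v\in\Theta$ and all $x$,

$$\log q_v(x)\ge \log q_u(x)+\langle s_u(x),v-u\rangle-\gamma_u(x)\|v-u\|^2,$$

and $\int s_u\,dQ_u=0$, $\int\|s_u\|^2dQ_u\le A$, and $\int\gamma_u\,dQ_u\le A$.

**Remark 1** For $\varepsilon\le1$, the family $N(u,\varepsilon^2)$, $u\in\mathbb R$, satisfies A1 with $A=\varepsilon^{-2}$. A1 also holds for any linear family $q_u(x)=\langle u,\chi(x)\rangle$ such that $q_u\ge\underline q>0$ for all $u\in\Theta$ and

$$\int\frac{\|\chi(x)\|^2}{\underline q(x)}\,\nu(dx)<\infty. \tag{2}$$

Indeed,

$$\log\frac{q_v}{q_u}\ge1-\frac{q_u}{q_v}=\frac{q_v-q_u}{q_u}-\frac{(q_v-q_u)^2}{q_uq_v},$$

and $\langle\int\chi\,d\nu,v-u\rangle=0$. So we may take $s_u=\chi/q_u-\int\chi\,d\nu$ and $\gamma_u=\|\chi\|^2/(q_u\underline q)$.

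The second assumption concerns estimation. It will be verified for MLMC in Sect. 3.

**A2.** For each $\rho\in(0,1]$ there is a $\Theta$-valued estimator $Z$ such that

$$E\exp(\|Z-z\|^2/\rho^2)\le2$$

for every model. Its simulation time is at most a constant multiple of $\mathcal C(\rho)=\rho^{-\kappa_1}(1+\log(1/\rho))^{\kappa_2}$, where $\kappa_1>0$ and $\kappa_2\ge0$.

**Theorem 1** *Under A1 and A2, there exist an exact generator and $\theta\in(0,1)$ such that*

$$E(T(n)^\theta)\le C\,\mathcal C(n^{-1/2})^\theta \tag{3}$$

*for all $n\ge1$ and all models in the class.*

The proof rests on two lemmas. Fix $n$, and let $f(x)=\prod_{i=1}^nq_z(x_i)$ be the density of a block of $n$ outputs. Unmarked integrals are with respect to $\nu^n$. A *sub-density* is a function $K\ge0$ with $\int K\le1$. An *attempt* at $K$ returns a point in $dx$ with probability $K(x)\nu^n(dx)$, and fails with probability $1-\int K$. Our sub-densities are random. Once generated, they can be evaluated and attempted without further simulation.

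**Lemma 1** *For $0<t\le1/2$, one can generate a random sub-density $G_t$, in time at most $C\,\mathcal C(t/\sqrt{3An})$, such that*

$$\int G_t\ge1-t,\qquad G_t\le\xi f,$$

*where $\xi\ge1$ is a rv with $E(\xi)\le1+t$ and $E(\xi^2)\le2$.*

*Proof* Put $\lambda=3An/t$, and generate $Z$ as in A2 with $\rho^2=t/\lambda$. Let $S(x)=\sum_is_Z(x_i)$ and $\Gamma(x)=\sum_i\gamma_Z(x_i)$, and set

$$G_t(x)=\exp\left(-\frac{\|S(x)\|^2}{2\lambda}\right)I\left(\Gamma(x)\le\frac\lambda2\right)\prod_{i=1}^nq_Z(x_i),$$

where $I(\cdot)$ is the indicator function. An attempt at $G_t$ consists of $n$ draws from $Q_Z$ and one acceptance test. By A1 and Markov's inequality,

$$1-\int G_t\le\frac{An}{2\lambda}+\frac{2An}\lambda\le t.$$

With $d=\|Z-z\|$, A1 also gives $\prod_iq_Z(x_i)\le f(x)\exp(\|S(x)\|d+\Gamma(x)d^2)$. Since $\|S\|d\le\|S\|^2/(2\lambda)+\lambda d^2/2$, we have $G_t\le\xi f$ with $\xi=\exp(\lambda d^2)=\exp(td^2/\rho^2)$. By Jensen's inequality, $E(\xi)\le2^t\le1+t$ and $E(\xi^2)\le2^{2t}\le2$. □

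The next lemma writes $f$ as a sum of expectations of *nonnegative* random functions. Randomizing the index of this sum, as in debiased MLMC, then yields an exact sample.

**Lemma 2** *Let $0<\delta\le2^{-12}$, $1<p\le2$ and $A_0<\infty$. Suppose that one can generate a random sub-density $K_0$ such that, for every model and every $x$,*

$$E(K_0(x))\le(1-\delta)f(x),\quad E\int K_0\ge1-5\delta,\quad \big(E(K_0(x)^p)\big)^{1/p}\le A_0f(x). \tag{4}$$

*Then there is an almost surely terminating algorithm whose output has density $f$ for every model. With probability at least $1-5\delta^{1/3}$, it only generates $K_0$ once and makes one attempt at it.*

*Proof* Put $\delta_0=\delta$ and $a_0=1$. For $k\ge1$, put

$$\delta_k=\delta_{k-1}^{4/3},\qquad a_k=\lfloor\delta_{k-1}^{-1/3}\rfloor,\qquad m_k=\left\lceil\big(8(A_0+2k)/\delta_k\big)^{p/(p-1)}\right\rceil,$$

and note that $\delta_k\le\delta_{k-1}/16$.

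Set $J_0=K_0$. For $k\ge1$, we define $J_k$ and $K_k$ recursively. Let $\bar H$ be the average of $m_k$ independent copies of $K_0+\cdots+K_{k-1}$, with the summands generated independently. Generate $G=G_{\delta_k/2}$ by Lemma 1, and set

$$J_k=\big((1-2\delta_k)G-\bar H\big)^+.$$

To attempt $J_k$, attempt $G$ and keep a returned point $x$ with probability $J_k(x)/G(x)$. Now attempt $J_k$ until a success occurs or $a_k$ attempts have been made. Let $U_k$ be the number of attempts, and set $K_k=J_kU_k/a_k$. Writing $y=\int J_k$, we have

$$E(K_k\mid J_k)=\frac{J_k}{a_k}\sum_{i=0}^{a_k-1}(1-y)^i. \tag{5}$$

We claim that $h_k=E(K_0+\cdots+K_k)$ satisfies

$$h_k\le(1-\delta_k)f,\qquad\int h_k\ge1-5\delta_k. \tag{6}$$

For $k=0$ this is part of (4). Suppose that it holds for $k-1$. For $i\ge1$, $K_i$ is bounded by the sub-density $G$ used to construct it, so $E(K_i(x)^2)\le2f(x)^2$. The von Bahr–Esseen inequality [21] states that $E|\sum_iY_i|^p\le2\sum_iE|Y_i|^p$ for independent centered rv's and $1\le p\le2$. It follows that

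$$E|\bar H(x)-h_{k-1}(x)|\le4m_k^{1/p-1}(A_0+2k)f(x)\le\delta_kf(x)/2.$$

Put

$$D=(1-2\delta_k)f-h_{k-1},\qquad R=(\xi-1)f+|\bar H-h_{k-1}|.$$

Then $D\ge0$, $\int D\le5\delta_{k-1}$, $E(R)\le\delta_kf$, and $K_k\le J_k\le D+R$. Hence $h_k\le h_{k-1}+D+\delta_kf=(1-\delta_k)f$, which is the first half of (6).

For the second half, (5) shows that $E(\int K_k\mid J_k)=y-g(y)$, where

$$g(y)=y-\frac{1-(1-y)^{a_k}}{a_k}.$$

On $[0,1]$ we have $0\le g'\le1$ and $g(y)\le a_ky^2/2$. Because $y\le5\delta_{k-1}+\int R$,

$$E(g(y))\le\tfrac{25}2\delta_{k-1}^{5/3}+\delta_k\le2\delta_k.$$

Also, $E(y)\ge(1-2\delta_k)(1-\delta_k/2)-\int h_{k-1}$. So $\int h_k\ge1-5\delta_k$, and (6) is proved. Letting $k\to\infty$, we conclude that

$$\sum_{k\ge0}E(K_k)=f\quad\text{almost everywhere.} \tag{7}$$

The algorithm performs independent trials. Let $\omega=\sum_{k\ge0}1/a_k$, so that $\omega\le1+4\delta^{1/3}$. A trial draws $M$ with $P(M=k)=1/(\omega a_k)$, generates $J_M$, and makes up to $a_M$ attempts at it. The first point returned is the output. By (5) and (7), a trial returns a point with sub-density

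$$\sum_{k\ge0}\frac1{\omega a_k}\,a_kE(K_k)=\frac f\omega.$$

Consequently, the number of trials is geometric with mean $\omega$, and the output has density $f$. The first trial has $M=0$ and succeeds with probability at least $(1-5\delta)/\omega\ge1-5\delta^{1/3}$. □

*Proof of Theorem 1* Take $\delta=2^{-12}$ and $K_0=(1-2\delta)G_{\delta/2}$. By Lemma 1, (4) holds with $p=A_0=2$.

Let $w_k$ be the maximal time needed to generate $K_0+\cdots+K_k$, in units of $\mathcal C(n^{-1/2})$, and put $w_{-1}=0$ and $m_0=0$. This also bounds the time of a trial with $M=k$. By construction,

$$w_k\le(m_k+1)w_{k-1}+C\delta_k^{-\kappa_1-\kappa_2}.$$

Since $m_k\le C\delta_k^{-3}$, there is $B\ge1$, independent of $n$, for which $w_k\le\delta_k^{-B}\max(w_{k-1},1)$. As $\delta_{k-1}^4=\delta_k^3$, induction gives $w_k\le\delta_k^{-4B}$. On the other hand, $P(M=k)\le2\delta_k^{1/4}$ for $k\ge1$. So $E(w_M^\theta)\le C$ with $\theta=1/(32B)$. By subadditivity of $x\mapsto x^\theta$ and Wald's identity, the time for one block of size $n$ has $\theta$'th moment at most $C\,\mathcal C(n^{-1/2})^\theta$.

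Finally, concatenate independent blocks of sizes $1,2,4,\ldots$. This is an exact generator, and

$$E(T(n)^\theta)\le C\sum_{2^j\le n}\mathcal C(2^{-j/2})^\theta\le C\,\mathcal C(n^{-1/2})^\theta.\qquad\square$$

**Remark 2** The construction involves no integration. Apart from computing $Z$, it only draws from $Q_u$ and evaluates $q_u$, $s_u$ and $\gamma_u$ at known points $u$.

## 3 Applications to Debiased MLMC

Let $z=E(W)$, where $W$ is $\mathbb H$-valued and is approximated by $W_1,W_2,\ldots$. Put $W_0=0$, $\Delta_\ell=W_\ell-W_{\ell-1}$ and $z_\ell=E(W_\ell)$. A call to level $\ell$ takes time $2^\ell$ and returns an independent copy of $\Delta_\ell$. A model is now a sequence of distributions for the $\Delta_\ell$'s, with $z=\lim z_\ell$. Our class consists of all models that satisfy:

**A3.** We have $z\in\Theta$ and, for known constants $b>0$ and $\alpha\ge\beta>0$,

$$E\|\Delta_\ell\|^2\le b^22^{-2\beta\ell}\quad(\ell\ge1),\qquad\|z-z_\ell\|\le b2^{-\alpha\ell}\quad(\ell\ge0).$$

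Thus $\beta$ is the strong order and $\alpha$ the weak order. The time needed by ordinary MLMC [6] for accuracy $\rho$, and its accuracy with budget $c$, are of the respective orders

$$\mathcal C(\rho)=\begin{cases}\rho^{-2},&\beta>1/2;\\ \rho^{-2}(1+\log(1/\rho))^2,&\beta=1/2;\\ \rho^{-2-(1-2\beta)/\alpha},&\beta<1/2,\end{cases}\qquad
\varepsilon(c)=\begin{cases}c^{-1/2},&\beta>1/2;\\ c^{-1/2}\log c,&\beta=1/2;\\ c^{-\alpha/(1+2\alpha-2\beta)},&\beta<1/2.\end{cases}\tag{8}$$

**Theorem 2** *A3 implies A2, with $\mathcal C$ as in (8). Consequently, under A1 and A3 there is an exact generator that satisfies (3), and for which*

$$\lim_{x\downarrow0}\ \limsup_{c\to\infty}\ \sup P\big(N(c)\le x\,\varepsilon(c)^{-2}\big)=0,$$

*where the supremum is over all models in the class.*

*Proof* The second assertion follows from the first, Theorem 1 and Markov's inequality. For the first, we use the median-of-means device [16], and combine all confidence levels as in [5]. The point is that one set of MLMC samples serves every confidence level.

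Put $L=1+\lfloor\alpha^{-1}\log_2(1/\rho)\rfloor$ and $\Sigma=\sum_{\ell\le L}2^{(1/2-\beta)\ell}$. For $\ell\le L$, generate

$$n_\ell=\lceil\rho^{-2}\Sigma\,2^{-(\beta+1/2)\ell}\rceil$$

copies of $\Delta_\ell$. This takes time at most $\rho^{-2}\Sigma^2+2^{L+1}\le C\,\mathcal C(\rho)$, and

$$\sum_{\ell\le L}2^{-2\beta\ell}/n_\ell\le\rho^2. \tag{9}$$

Let $j$ run over $1,2,4,\ldots,j^*$, where $j^*$ is the first power of two exceeding $n_1$. The levels with $n_\ell\ge j$ are $1,\ldots,L_j$, say. From each of them, take $j$ disjoint groups of $\lfloor n_\ell/j\rfloor$ samples. Summing one group mean from each such level gives $j$ independent unbiased estimators $Y_{j1},\ldots,Y_{jj}$ of $z_{L_j}$, which are all zero if $L_j=0$. By (9), each has variance at most $2jb^2\rho^2$.

If $L_j=L$, then $\|z-z_{L_j}\|\le b\rho$. Otherwise $n_{L_j+1}<j$, and (9) gives $2^{-2\beta(L_j+1)}\le j\rho^2$. Since $\alpha\ge\beta$, we then have $\|z-z_{L_j}\|\le2^\beta b\rho\sqrt j$. In both cases,

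$$E\|Y_{ji}-z\|^2\le jv^2,\qquad v^2=(2+4^\beta)b^2\rho^2.$$

Put $r_j=4v\sqrt j$, and let $F_j$ be the event that more than half of the $Y_{ji}$'s lie within $r_j$ of $z$. By Chebyshev's inequality and a union bound, $P(F_j^c)\le2^j16^{-j/2}=2^{-j}$. The event $F_{j^*}$ is certain.

Let $Z_j$ be the first $Y_{ji}$ that has more than half of $Y_{j1},\ldots,Y_{jj}$ within distance $2r_j$, or zero if there is none. On $F_j$ such a point exists, and $\|Z_j-z\|\le3r_j$. Let $\hat\jmath$ be the least $j$ such that $\|Z_j-Z_i\|\le6r_i$ for all $i\ge j$, and let $Z$ be the projection of $Z_{\hat\jmath}$ on $\Theta$.

If $F_i$ occurs for all $i\ge j$, then $\hat\jmath\le j$ and $\|Z-z\|\le9r_j$. Hence

$$P(\|Z-z\|>36v\sqrt j)\le2^{1-j}$$

for every power of two $j$, the probability being zero when $j\ge j^*$. It follows that $E\exp(\|Z-z\|^2/(C\rho)^2)\le2$ for some $C\ge1$. Replacing $\rho$ by $\rho/C$ yields A2. □

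We turn next to lower bounds. Call the family $(Q_u)$ *nondegenerate* if there are a unit vector $e$ and $\kappa>0$ such that, for $0\le t\le\kappa$,

$$te\in\Theta\quad\text{and}\quad\sup_B\,\big(Q_0(B)-Q_{te}(B)\big)\ge\kappa t. \tag{10}$$

The normal family is an example.

**Theorem 3** *Suppose that $(Q_u)$ is nondegenerate. There is a model satisfying A3 under which the following hold for every generator that is exact on the class A3, and for all large $c$.*

*(a) For $x>0$, $P\big(N(c)\ge x\,\varepsilon(c)^{-2}\big)\le C/x$.*

*(b) If $\beta\le1$, then $E(T(1))=\infty$. If, in addition, the generator consists of independent replications of a single-output algorithm, then*

$$E(N(c))\le\begin{cases}Cc/\log c,&\beta=1;\\ Cc^{\alpha/(1+\alpha-\beta)},&\beta<1.\end{cases}$$

Both bounds in (b) are of smaller order than $\varepsilon(c)^{-2}$. Thus the infinite mean is unavoidable here, but the slowdown that it causes under independent replication can be avoided.

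*Proof* We use a standard change of measure. Under $P_\mu$, let $\Delta_\ell$ be $b2^{-\beta\ell}e$ times a random sign with mean $\mu_\ell$. Then $z=te$, where $t=b\sum_\ell2^{-\beta\ell}\mu_\ell$. There is $\kappa_0\in(0,1/2]$ such that A3 holds and $t\le\kappa$ whenever $0\le\mu_\ell\le\kappa_02^{-(\alpha-\beta)\ell}$ for all $\ell$. The model in the statement is $P_0$.

For (a), take

$$\mu_\ell=\kappa_0\min\big((2^\ell/c)^{1/2},\,2^{-(\alpha-\beta)\ell}\big).$$

Then $t\ge\varepsilon(c)/C$. To see this, use the first term of the sum if $\beta>1/2$, all terms up to the crossing point of the minimum if $\beta=1/2$, and the term at the crossing point if $\beta<1/2$.

A call to level $\ell$ contributes $-\frac12\log(1-\mu_\ell^2)\le2^\ell/c$ to the relative entropy of $P_0$ with respect to $P_\mu$. By the chain rule, the history up to time $c$ has relative entropy at most one. The data processing inequality then gives

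$$P_0(F)\log(1/P_\mu(F))\le1+\log2\le2 \tag{11}$$

for every event $F$ determined by that history.

Let $n=\lceil x\,\varepsilon(c)^{-2}\rceil$, and let $B$ attain the supremum in (10). Let $F'$ be the event that the fraction of $X_1,\ldots,X_n$ in $B$ is at least $Q_0(B)-\kappa t/2$. By exactness and Hoeffding's inequality, both $1-P_0(F')$ and $P_\mu(F')$ are at most $e^{-y}$, where $y=n\kappa^2t^2/2\ge x/C$. Applying (11) to $F=F'\cap\{T(n)\le c\}$ gives $P_0(T(n)\le c)\le e^{-y}+2/y$, proving (a).

For (b), take instead

$$\mu_\ell=\kappa_0\min\big(2^\ell/c,\,2^{-(\alpha-\beta)\ell}\big).$$

As above, $t\ge(\log c)/(Cc)$ if $\beta=1$, and $t\ge c^{-\alpha/(1+\alpha-\beta)}/C$ if $\beta<1$. Put $\tau=T(1)$, and let $\Lambda$ be the likelihood ratio of $P_\mu$ to $P_0$ at time $\tau$. A call to level $\ell$ multiplies the likelihood ratio by at least $1-\mu_\ell$, so $1-\Lambda\le\min(1,\tau/c)$. Exactness and (10) imply that

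$$\kappa t\le E_0\big((1-\Lambda)^+\big)\le E_0(\tau\wedge c)/c.$$

Since $ct\to\infty$, we obtain $E_0(\tau)=\infty$. For iid generation times, $\sum_{i\le N(c)+1}(\tau_i\wedge c)\le2c$. Wald's identity therefore gives $E_0(N(c))\le2c/E_0(\tau\wedge c)\le2/(\kappa t)$. □

**Remark 3** No generator for $N(z,1)$ is exact for all values of $b$ at once. For some $\ell$ and some bounded interval, it would, with positive probability, use only levels up to $\ell$ and emit $X_1$ in that interval. Adding a large constant to $\Delta_{\ell+1}$ leaves this probability unchanged, while making the $N(z,1)$ probability of the interval arbitrarily small.

We finish this section with the case $\beta=1/2$, which is the one emphasized in [22]. Here we can identify the optimal constant. Let $\mathbb H=\Theta=\mathbb R$, and restrict the class A3 by requiring that

$$E(\Delta_\ell^4)\le b^44^{-\ell}. \tag{12}$$

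Put $\sigma_\ell^2=2^\ell\,\mathrm{Var}(\Delta_\ell)$ and $L_0=\lfloor\alpha^{-1}\log_2(1/\varepsilon)\rfloor$, and set

$$\mathcal C^*(\varepsilon)=\varepsilon^{-2}\Big(\sum_{\ell\le L_0}\sigma_\ell\Big)^2.$$

Up to rounding, this is the time that biased MLMC on levels $1,\ldots,L_0$ needs to reach variance $\varepsilon^2$, when the true variances are known and the samples are optimally allocated. Call a model *nondegenerate* if $\liminf_{L\to\infty}L^{-1}\sum_{\ell\le L}\sigma_\ell>0$.

**Theorem 4** *Consider the real-valued models that satisfy (12) and A3 with $\beta=1/2$.*

*(a) There are estimators $\hat z_\varepsilon$, $0<\varepsilon\le1$, depending only on $b$ and $\alpha$, such that $\hat z_\varepsilon$ is exactly $N(z,\varepsilon^2)$ for every model. For every nondegenerate model, their simulation times satisfy*

$$T_\varepsilon/\mathcal C^*(\varepsilon)\Rightarrow1\quad\text{as }\varepsilon\to0.$$

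*(b) Take any estimators that are exactly $N(z,\varepsilon^2)$ for every model, and any nondegenerate model that satisfies A3 and (12) with $b/2$ in place of $b$. Then $P(T_\varepsilon\le(1-\eta)\mathcal C^*(\varepsilon))\to0$ as $\varepsilon\to0$, for each $\eta\in(0,1)$.*

Note that $b$ does not appear in $\mathcal C^*$, so a crude bound costs nothing to first order.

*Proof* We start with (a). We shall apply Lemma 2 with $n=1$ and $f$ the $N(z,\varepsilon^2)$ density, building $K_0$ from an ordinary MLMC run. Fix $0<\eta\le1/12$ and $0<\delta\le2^{-12}$. All limits as $\varepsilon\to0$ in this part are uniform over the class. Constants, including those implied by $\asymp$, may depend on $\eta$ unless stated otherwise.

Put $Y_\ell=2^{\ell/2}\Delta_\ell$ and

$$L=\big\lceil\alpha^{-1}\big(\log_2(1/\varepsilon)+\tfrac14\log_2\log_2(1/\varepsilon)\big)\big\rceil.$$

Then $L/L_0\to1$ and $|z-z_L|=o(\varepsilon)$. Since $\alpha\ge1/2$, we also have $2^L\le C\varepsilon^{-2}L^{1/2}$.

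A pilot run takes $L$ copies of each $Y_\ell$, $\ell\le L$, in time $o(\varepsilon^{-2}L^2)$. Let $\tilde\mu_\ell$ and $\tilde\sigma_\ell$ be their sample mean and standard deviation, clipped to $[-b,b]$. By (12), these converge in mean square to $E(Y_\ell)$ and $\sigma_\ell$, uniformly in $\ell$. Set

$$u_\ell=\tilde\sigma_\ell+\eta,\quad U=\sum_{\ell\le L}u_\ell,\quad n_\ell=\lceil(1+4\eta)\varepsilon^{-2}Uu_\ell2^{-\ell}\rceil,\quad d_\ell=\frac{2^{-\ell/2}}{\varepsilon n_\ell}.$$

Whatever the outcome of the pilot,

$$n_\ell d_\ell^2\asymp1/L,\qquad d_\ell\asymp\varepsilon2^{\ell/2}/L,\qquad\max_{\ell\le L}d_\ell\to0. \tag{13}$$

Generate fresh copies $Y_{\ell i}$, $i\le n_\ell$, and let $Z$ be the resulting ordinary MLMC estimator. Put

$$D_{\ell i}=d_\ell(Y_{\ell i}-\tilde\mu_\ell),\qquad\hat V=\sum_{\ell,i}D_{\ell i}^2,\qquad\zeta=(Z-z_L)/\varepsilon.$$

If $\tilde E$ denotes expectation given the pilot, then $\zeta=\sum_{\ell,i}(D_{\ell i}-\tilde E(D_{\ell i}))$. Let $\phi_v$ be the $N(0,v)$ density, and choose $B$ with $P(|N(0,1)|>B)\le\delta$. Define

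$$K_0(x)=\frac{1-2\delta}\varepsilon\,\phi_{1-\hat V}\Big(\frac{x-Z}\varepsilon\Big)I(|x-Z|\le B\varepsilon)$$

if $\hat V\le1-\eta$, and $K_0=0$ otherwise. We verify (4) separately in the center and in the tails, writing $t=(x-z)/\varepsilon$.

For the center, let $V=\tilde E(\zeta^2)=\sum_\ell n_\ell d_\ell^2\sigma_\ell^2$. The conditional variance of $\hat V$ is at most $C\sum_\ell n_\ell d_\ell^4\to0$, and

$$\tilde E(\hat V)-V=\sum_\ell n_\ell d_\ell^2(E(Y_\ell)-\tilde\mu_\ell)^2.$$

So $\hat V-V\Rightarrow0$ by (13). Similarly, $V-\sum_\ell n_\ell d_\ell^2\tilde\sigma_\ell^2\Rightarrow0$, and this last sum is at most $1/(1+4\eta)\le1-3\eta$. Hence $P(V\le1-2\eta,\ \hat V\le1-\eta)\to1$, which gives $E\int K_0\ge1-5\delta$ for small $\varepsilon$.

For $\eta\le v\le1$, the function $\phi_v(y)$ is bounded and Lipschitz in $(v,y)$, and has a bounded third derivative in $y$. Since $\sum_\ell n_\ell d_\ell^3\to0$, Lindeberg's replacement argument shows that $\tilde E(\phi_{1-V}(t-\zeta))=\phi_1(t)+o(1)$ on $\{V\le1-2\eta\}$, uniformly in $t$. Therefore

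$$\varepsilon E(K_0(x))\le(1-2\delta)\phi_1(t)+o(1)\quad\text{uniformly in }t. \tag{14}$$

For the tails, we use a self-normalized exponential bound of the kind developed in [17]. For all real $y$,

$$e^{y-y^2/2}\le1+y+C\min(|y|^3,|y|).$$

Applying this to each $\lambda D_{\ell i}$ gives, for every real $\lambda\ne0$,

$$\log\tilde E\big(e^{\lambda\zeta-\lambda^2\hat V/2}\big)\le C\lambda^2\sum_\ell n_\ell d_\ell^2\min\Big(|\lambda|d_\ell,\frac1{|\lambda|d_\ell}\Big)\le\frac{C\lambda^2}L.$$

The last step uses (13): the $d_\ell$'s are comparable to a geometric sequence, so the minima have a bounded sum. This is where $\beta=1/2$ is essential. For small $\varepsilon$, Chernoff's bound now yields

$$P(|\zeta|\ge y,\ \hat V\le1-\eta)\le2e^{-y^2/(2-\eta)}\quad\text{for all }y\ge0.$$

Also, for small $\varepsilon$,

$$\frac{K_0(x)}{f(x)}\le\eta^{-1/2}e^{t^2/2}\,I(|\zeta|\ge|t|-B-1,\ \hat V\le1-\eta). \tag{15}$$

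Take $p=1+\eta/2$, so that $p/2<1/(2-\eta)$. There is then $t_0$, independent of $\varepsilon$ and the model, such that $E((K_0(x)/f(x))^p)\le2^{-p}$ for $|t|>t_0$. For $|t|\le t_0$, (15) bounds the ratio by a constant, and (14) gives $E(K_0(x))\le(1-\delta)f(x)$ for small $\varepsilon$. This proves (4).

Lemma 2 now supplies an exact $N(z,\varepsilon^2)$ estimator. With probability at least $1-5\delta^{1/3}$, its time is that of generating one $K_0$, namely $(1+4\eta)\varepsilon^{-2}U^2+o(\varepsilon^{-2}L^2)$. Since $(U-\sum_{\ell\le L_0}\sigma_\ell)/L\Rightarrow\eta$, we have

$$P\big(|T_\varepsilon-\mathcal C^*(\varepsilon)|>C_b\,\eta\,\varepsilon^{-2}L^2\big)\le6\delta^{1/3}$$

for $\varepsilon\le\varepsilon_0(\eta,\delta)$, where $C_b$ depends only on $b$. Let $\eta$ and $\delta$ tend to zero sufficiently slowly as $\varepsilon\to0$. For the remaining values of $\varepsilon$, use the $K_0$ from the proof of Theorem 1. Nondegeneracy gives $\mathcal C^*(\varepsilon)\asymp\varepsilon^{-2}L^2$, and (a) follows.

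For part (b), put $c=(1-\eta)\mathcal C^*(\varepsilon)$, and fix a large $x$ and a small $\eta'>0$. There are uniformly bounded functions $\psi_\ell=\psi_\ell(Y_\ell)$ with

$$E(\psi_\ell)=0,\qquad E(\psi_\ell^2)\le1,\qquad(\sigma_\ell-\eta')^+\le E(\psi_\ell Y_\ell)\le\sigma_\ell.$$

Indeed, take $\psi_\ell=0$ if $\sigma_\ell\le\eta'$. Otherwise, clip $Y_\ell$ at $\pm b^2/\eta'$, center it, and divide by $\sigma_\ell$. By (12), the clipping changes $Y_\ell$ by at most $\eta'$ in $L^2$.

Define $P'$ by multiplying the law of $Y_\ell$ by $1+\mu_\ell\psi_\ell$, where $\mu_\ell=x(2^\ell/c)^{1/2}$ for $\ell\le(1-\eta')L_0$ and $\mu_\ell=0$ otherwise. Note that $\max_\ell\mu_\ell\to0$. Each perturbed level raises $z$ by $xc^{-1/2}E(\psi_\ell Y_\ell)$. By nondegeneracy, we can choose $\eta'$, independently of $x$, so that the new value $z'$ satisfies

$$(1+\eta/4)x\varepsilon\le z'-z\le(1-\eta)^{-1/2}x\varepsilon$$

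for small $\varepsilon$. The bias changes only at levels $\ell\le(1-\eta')L_0$, where $2^{-\alpha\ell}\ge\varepsilon^{1-\eta'}$. So $P'$ satisfies A3 and (12) for small $\varepsilon$.

Let $\Lambda$ be the likelihood ratio of $P'$ to $P$ for the calls completed by time $c$. Under $P$, a call to level $\ell$ adds to $\log\Lambda$ a term with conditional mean at least $-(1+o(1))\mu_\ell^2/2$ and conditional variance at most $2\mu_\ell^2$. The sum of $\mu_\ell^2$ over these calls is at most $x^2$. By Chebyshev's inequality for martingales,

$$P(\log\Lambda<-x^2/2-2x^{3/2})\le2/x$$

for small $\varepsilon$. Now change measure on the event $\{T_\varepsilon\le c,\ \hat z_\varepsilon\le z+\varepsilon\sqrt x\}$, and use the exact normality of $\hat z_\varepsilon$ under both $P$ and $P'$. This gives

$$P(T_\varepsilon\le c)\le e^{-x/2}+\frac2x+\exp\Big(\frac{x^2}2+2x^{3/2}-\frac{((1+\eta/4)x-\sqrt x)^2}2\Big).$$

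Sending $\varepsilon\to0$ and then $x\to\infty$ proves (b). □

## 4 Examples for SDE's

Consider an SDE with globally Lipschitz coefficients and a deterministic initial value. No ellipticity is assumed. Let $\xi$ be its value at time one, and let $\xi_\ell$ be the Euler approximation with step $2^{-\ell}$ driven by the same Brownian motion. It is classical that

$$(E|\xi_\ell-\xi|^4)^{1/4}\le C2^{-\ell/2};$$

see [11]. We assume that a valid constant is known. One can be computed from bounds on the Lipschitz constants and on the coefficients at the initial point.

If $\Psi$ is a known Lipschitz map into a Hilbert space, then $W_\ell=\Psi(\xi_\ell)$ satisfies the bounds in A3 with $\alpha=\beta=1/2$. When $\Psi$ is real-valued, (12) holds as well. Different choices of $\Psi$ give the following results.

*Exact confidence intervals.* Let $z=E(g(\xi))$ for a real Lipschitz function $g$, such as the call payoff used in [22]. Choose $a$ with $P(|N(0,1)|\le a)=0.9$. By Theorem 4,

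$$[\hat z_\varepsilon-a\varepsilon,\ \hat z_\varepsilon+a\varepsilon]$$

covers $z$ with probability exactly $0.9$, for every $\varepsilon\le1$. If $\sigma_\ell\to\sigma>0$, the simulation time is asymptotic in probability to $\sigma^2\alpha^{-2}\varepsilon^{-2}(\log_2(1/\varepsilon))^2$, where $\alpha$ is the weak order for which a bound is known.

Alternatively, Theorem 2 gives an iid $N(z,1)$ stream. The maximal inequality for the reverse martingale $\bar X_n$ then shows that $(\bar X_{N(c)}-z)c^{1/2}/\log c$ is tight. At a fixed budget, $\bar X_{N(c)}$ need not be exactly normal. However, Robbins' inequality [19] states that

$$P\Big(n|\bar X_n-z|\le\sqrt{(n+1)\log((n+1)/\delta^2)}\ \text{ for all }n\Big)\ge1-\delta$$

for $0<\delta<1$. It therefore supplies valid intervals at all budgets simultaneously.

*Exact noisy observations.* Let $g$ be a Lipschitz map into $[-B,B]^d$. Suppose that we want iid copies of $g(\xi)$ plus independent standard normal noise, whose density we denote by $\phi$. With $j$ ranging over multi-indices, define elements of $\ell^2$ by

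$$\Phi(w)=\big(e^{-|w|^2/2}(w/(2B))^j\big)_j,\qquad\chi(x)=\phi(x)\big((2Bx)^j/j!\big)_j.$$

Then $\Phi$ is Lipschitz on $[-B,B]^d$, and $\langle\Phi(w),\chi(x)\rangle=\phi(x-w)$. Take $\Psi=\Phi\circ g$, and let $\Theta$ be the compact convex set of mixtures of the $\Phi(w)$'s. The desired density is $q_z=\langle z,\chi\rangle$. Moreover,

$$\|\chi(x)\|\le\phi(x)e^{2B|x|_1},\qquad q_u(x)\ge\phi(x)e^{-B|x|_1-dB^2/2}\quad(u\in\Theta),$$

so (2) holds. By Theorem 2, $n$ exact copies take $O(n(\log n)^2)$ Euler steps, in probability. Here the target ranges over an infinite-dimensional family.

*Exact samples without added noise.* Let $V$ be $\xi$ reduced modulo one, on the $d$-dimensional torus. Suppose that $V$ has a density with a known positive lower bound, and with a known bound on its norm in the Sobolev space $H^k$, where $k>d/2+1$. Let $\Theta$ be the set of all such densities.

The map from a point to its Dirac mass is Lipschitz into $H^{-d/2-2}$, and the expected Dirac mass at $V$ is the density $z$ of $V$. Theorem 2 therefore gives A2 in that space. By interpolation,

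$$\|Z-z\|_{H^{d/2+1}}\le C\|Z-z\|_{H^{-d/2-2}}^{\vartheta},\qquad\vartheta=\frac{2k-d-2}{2k+d+4}.$$

Since $y^{2\vartheta}\le1+y^2$, A2 also holds in $H^{d/2+1}$, with $\kappa_1=2/\vartheta$ and $\kappa_2=2$. Point evaluations are uniformly bounded on this space, so the linear family $q_u(x)=u(x)$ satisfies (2).

By Theorem 1, $n$ exact iid copies of $V$ itself take $O(n^{1/\vartheta}(\log n)^2)$ Euler steps, in probability. We do not claim that this exponent is optimal, but it tends to one as $k\to\infty$.
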